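# Nearly tight cuts and an approximation scheme for survivable network design in graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The survivable network design problem (SNDP) is a special case of covering a proper cut function $f$ at minimum cost. Gabow, Goemans and Williamson showed that $n-1$ values of $f$ decide whether a network on $n$ vertices is feasible. We ask how many values are needed to find a network within a factor $1+\varepsilon$ of optimal. If only evaluations of $f$ are counted, the answer is $n^{\Theta(1/\varepsilon)}$, up to a fixed polynomial in the input length. The reason is that the nearly tight constraints of any feasible solution fall into polynomially many groups, and $f$ is constant on each group.

The same structure gives a deterministic polynomial-time approximation scheme for every proper function on graphs of bounded treewidth. Requirements and edge multiplicities may be given in binary. This includes SNDP with arbitrary pairwise requirements, for which we know of no earlier guarantee below 2 even at treewidth three.

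## 1. Introduction

An instance of the *survivable network design problem* (SNDP) consists of an undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, rational costs $c_e\ge0$, integer bounds $u_e\ge 0$, and requirements $r_{ij}$. We may buy up to $u_e$ copies of edge $e$. The goal is a cheapest network with $r_{ij}$ edge-disjoint paths between every pair $i,j$.

We work with a larger family of problems. A function $f:2^V\to\mathbb N$ with $f(\emptyset)=0$ is *proper* if

- $f(S)=f(V-S)$ for every $S$, and
- $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$.

Let $\delta(S)$ be the set of edges with exactly one end in $S$. A vector $y\ge0$ *satisfies* $f$ if $y(\delta(S))\ge f(S)$ for every $S$. The problem is

$$\text{(IP)}\qquad \min\{cz:\ z\text{ satisfies }f,\ 0\le z\le u,\ z\text{ integer}\}.$$

Taking $f(S)=\max_{i\in S,j\notin S}r_{ij}$ gives SNDP. Other proper functions give $T$-joins and point-to-point connection.

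We assume that (IP) is feasible. We write $Z_{IP}$ for its optimum, $Z_{LP}$ for the optimum of its linear relaxation, and $L\ge n+m$ for the binary length of $(G,c,u)$. The function $f$ is given by an oracle, and a call counts as one step. Unlimited copying is the case $u_e=f_{\max}:=\max_S f(S)$.

Table 1 lists earlier results. The approximation schemes in it are for Steiner forest, the case $r_{ij}\in\{0,1\}$, which is NP-hard already at treewidth three [2]. The exact algorithm needs all requirements to share a root, and its time is exponential in the largest requirement.

**Table 1.** Previous work; $w$ denotes treewidth.

| Problem | Guarantee | Time | References |
|---|---|---|---|
| Proper $f$, $u\equiv1$ | $2f_{\max}$ | polynomial | [19], [8] |
| Proper $f$, $u\equiv1$ | $2(1+\frac12+\dots+\frac1{f_{\max}})$ | polynomial | [9] |
| Proper $f$ | 2 | polynomial | [14] |
| Steiner forest | below 2; then 1.994 | polynomial | [1]; [11] |
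| Steiner forest | $1+\varepsilon$ | $n^{O(w^2/\varepsilon)}$ | [2] |
| Steiner forest | $1+\varepsilon$ | $2^{O((w^2/\varepsilon)\log(w/\varepsilon))}n^{O(1)}$ | [6] |
| Rooted SNDP, requirements $\le k$ | exact | $n\,e^{O(k^4w\log(wk))}$ | [5] |

Gabow, Goemans and Williamson [8] proved that a vector satisfies a proper function if it satisfies the $n-1$ constraints given by its Gomory–Hu tree. Thus very little of $f$ is needed to certify feasibility. This paper asks how much of $f$ is needed to get close to optimality.

A *flow requirement* specifies a partition of $V$, two of its parts and a number $r$. A vector $z$ meets it if, after every part is shrunk to a vertex, the capacities $z$ admit a flow of value $r$ between the two specified parts.

**Theorem 1.1.** *Let $f$ be proper and $0<\varepsilon\le1$. In deterministic time $n^{\lceil4/\varepsilon\rceil}L^{O(1)}$ one can write down at most $2n^{\lceil4/\varepsilon\rceil+1}$ flow requirements such that*

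*(a) every feasible solution of (IP) meets them, and*

*(b) every integer vector $0\le z\le u$ that meets them can be extended in polynomial time to a feasible solution of (IP), at additional cost at most $\varepsilon Z_{LP}$.*

The flow requirements form an explicit mixed-integer program, which can be solved without further access to $f$. Hence $n^{\lceil4/\varepsilon\rceil}L^{O(1)}$ oracle calls suffice for a $(1+\varepsilon)$-approximation in any graph, if other computation is not charged. The exponent has the right order.

**Theorem 1.2.** *Fix $0<\varepsilon<1$. A randomized algorithm that finds a $(1+\varepsilon)$-approximate solution of (IP) with probability at least $2/3$ makes $\Omega(n^{\lceil1/\varepsilon\rceil-1})$ oracle calls in the worst case, for infinitely many $n$. This holds even for unit costs and $\{0,1\}$-valued $f$.*

When the treewidth is bounded, the computation can be made polynomial as well. This is our main algorithmic result.

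**Theorem 1.3.** *Let $f$ be proper, let $G$ have treewidth at most $w$, and let $0<\varepsilon\le1$. A feasible solution of (IP) of cost at most $(1+\varepsilon)Z_{IP}$ can be found in deterministic time $L^{O(2^w/\varepsilon)}$.*

The exponent does not depend on the requirements, which may be exponentially large. For Steiner forest itself, [2] and [6] are faster. If an existing network already provides a fixed fraction of every requirement, the method is exact.

**Theorem 1.4.** *Let $f$ be proper and $u\equiv1$, with parallel edges allowed. Suppose that the set $E_0$ of zero-cost edges has $\alpha|\delta(S)\cap E_0|\ge f(S)$ for all $S$, where $\alpha$ is a given positive integer. If $G$, including $E_0$, has treewidth at most $w$, then (IP) can be solved exactly in time $L^{O(\alpha2^w)}$.*

We now outline the ideas. Take a cheap vector $x$ that satisfies $f$, and treat a small multiple $\eta x$ as free capacity. Jain's theorem [14] lets us replace it at the end by integral edges of cost at most $2\eta\,cx$. The only constraints left are the *nearly tight* ones, those with $x(\delta(S))<f(S)/\eta$. They can be exponentially many. However, deleting from $S$ the edge-connectivity classes of $x$ that it contains, at a suitable level, does not change $f(S)$. We call the remainder the *trace* of $S$, and show that there are only $n^{O(1/\eta)}$ traces.

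The second idea concerns a partial solution on one side of a vertex separator. For each bipartition of the separator, all constraints that the partial solution passes to the other side are described by one minimum cut and two numbers. Because of the free capacity, this cut has one of few traces. The two numbers may be huge, and the edges involved may be saturated, so we cannot round them directly. We round their distances from the values given by the full capacity $u$.

Several tools come from earlier work. Our count of traces adapts the contraction and splitting argument of Fung, Hariharan, Harvey and Panigrahi [7], which extends [15]. Chakrabarty et al. [4] restricted attention to near-minimum cuts of a fractional solution in uniform capacitated design. Paying a little to limit the states of a dynamic program is the strategy of [2,6], where it is done by joining nearby components. Describing a subgraph by its minimum cut values goes back to [12], and discarding nearly equal states to [13].

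Section 2 presents the algorithms. Section 3 proves correctness, Section 4 the performance guarantees, and Section 5 the time bounds. Section 6 gives the lower bound.

## 2. The main algorithms

We first record the facts we need. If $Z\subseteq S$, then $Z$, $S-Z$ and $V-S$ partition $V$. The two axioms therefore give:

$$\text{none of } f(S),\ f(Z),\ f(S-Z)\text{ exceeds the maximum of the other two.}\tag{1}$$

Put $d(S,S')=\max\{f(S-S'),f(S'-S)\}$. Applying (1) twice, by way of $S\cap S'$, gives

$$f(S')\le\max\{f(S),d(S,S')\}.\tag{2}$$

A *cut tree* [10] for capacities $y$ is a tree on $V$ with the following property. Let $S_e$ be one side of the tree edge $e$, and give $e$ weight $y(\delta(S_e))$. Then the minimum cut value between any two vertices is the least weight on their tree path.

**Theorem 2.1** ([8, Lemma 5.2 and Theorem 5.3]). *Let $f$ be proper, and fix a cut tree for $y$. If $\emptyset\ne S\ne V$, then $f(S)\le f(S_e)$ for some tree edge $e$ with exactly one end in $S$. The maximum of $f(S)-y(\delta(S))$ is attained by $\emptyset$ or by some $S_e$.*

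This is a polynomial separation routine, so the linear relaxation can be solved in polynomial time.

**Lemma 2.2.** *Let a rational vector $y\le u$ satisfy $f$, and let $z$ be an integer vector with $0\le z\le y$. In polynomial time one can find a feasible solution $z'\ge z$ of (IP) with $cz'\le cz+2c(y-z)$.*

*Proof.* Jain [14] shows that, given a separation routine, a $[0,1]$-valued cover of an integer weakly supermodular function can be replaced in polynomial time by a $\{0,1\}$-valued cover of at most twice the cost. A proper function minus a cut function is weakly supermodular [9,14]. Apply this to $f(S)-\lfloor y\rfloor(\delta(S))$ and its cover $y-\lfloor y\rfloor$, using only the edges where $y$ is fractional. Adding $\lfloor y\rfloor$ gives $z'\le\lceil y\rceil\le u$, of cost at most $2cy-c\lfloor y\rfloor\le2cy-cz$. □

With $z=0$ and $y$ a fractional optimum, this is Jain's 2-approximation.

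Let $\mathcal K$ be a partition of the vertices into *classes*. A set *splits* a class if it contains some but not all of it. The *trace* of $S$ is

$$S-\bigcup\{K\in\mathcal K:K\subseteq S\}.$$

For capacities $x$ and $\theta\ge0$, let $\mathcal K(\theta)$ be the partition in which two vertices share a class when no set $S$ with $x(\delta(S))\le\theta$ separates them. Its classes are the components of a cut tree after the edges of weight at most $\theta$ are deleted.

### 2.1. The flow requirements

Figure 1 gives the algorithm for Theorem 1.1.

> 1. Let $x$ be an optimal solution of the linear relaxation. Set $h=\lceil4/\varepsilon\rceil$ and $\eta=2/h$.
> 2. Let $0=\theta_0<\theta_1<\dots<\theta_p$ be the distinct numbers among 0 and the weights of a cut tree for $x$.
> 3. For $i=0,\dots,p-1$, list the traces with respect to $\mathcal K(\theta_i)$ of the sets $S$ with $x(\delta(S))\le h\theta_{i+1}/2$.
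> 4. For each trace $T$ in list $i$ with $f(T)>\theta_i$, output the condition $R(i,T)$: $z(\delta(S))\ge f(T)$ for *every* set $S$ whose trace with respect to $\mathcal K(\theta_i)$ is $T$.

**Fig. 1.** The relaxation algorithm.

Each $R(i,T)$ is a flow requirement. Its source is $T$, its sink is the remainder of the classes that meet $T$, and every other class is a part by itself. The cuts between source and sink are exactly the sets with trace $T$.

### 2.2. The dynamic program

Suppose $G$ has treewidth at most $w$. By [3,17], in time $2^{O(w^3)}L^{O(1)}$ we can construct a rooted binary tree whose leaves are the edges of $G$ and which has the following property. For a node $t$, let $E_t$ be the set of edges at or below $t$. Let $B_t$ be the set of vertices incident both with $E_t$ and with $E-E_t$. Then $|B_t|\le w+1$. We write $I_t$ for the set of ends of edges of $E_t$ that are not in $B_t$.

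In this algorithm $x$ is an integer 2-approximate solution and $C=cx$. Whenever $c_e>0$, we replace $u_e$ by $\min\{u_e,\lfloor C/c_e\rfloor\}$. This preserves $x$ and all optimal solutions, and it gives $cu\le mC$. Set

$$h=\lceil14/\varepsilon\rceil,\qquad\eta=2/h,\qquad\sigma=1/(hm^2).$$

With $\vee$ denoting the coordinatewise maximum, define

$$\Phi(y)=(1-\sigma)y+\sigma u,\qquad\Phi_0(z)=z\vee\eta x,\qquad\Phi_j(z)=\Phi(\Phi_{j-1}(z)).$$

These maps act on each coordinate separately, so they also apply to vectors on $E_t$. If $0\le z\le u$, then $z\vee\eta x\le\Phi_j(z)\le u$.

Fix a node $t$ and a vector $0\le y\le u$. For $A\subseteq B_t$, $Y\subseteq I_t$ and $X\subseteq V-I_t$, put

$$\operatorname{in}_y(A,Y)=y(\delta(A\cup Y)\cap E_t),\qquad\operatorname{out}_y(X)=y(\delta(X)-E_t).$$

When $A=X\cap B_t$, we have

$$y(\delta(X\cup Y))=\operatorname{in}_y(A,Y)+\operatorname{out}_y(X).\tag{3}$$

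Let $G_t$ be obtained by shrinking $V-I_t$ to one vertex $o$. Here and below, shrinking an empty set creates an isolated vertex. The function $f$ induces a proper function on $G_t$, and $x$ satisfies it. Let $\mathcal K_t(\theta)$ be the partition $\mathcal K(\theta)$ for the capacities $x$ in $G_t$.

For each $A\subseteq B_t$ we define four objects, which depend on $y$ only through its values on $E_t$.

- $\mu_A=\min_{Y\subseteq I_t}\operatorname{in}_y(A,Y)$.
- $Y_A$ is the inclusionwise smallest set attaining this minimum.
- $\gamma_A=\max\bigl\{0,\ \max_{Y\subseteq I_t}[\,d(Y,Y_A)-\operatorname{in}_y(A,Y)\,]\bigr\}$.
- $T_A$ is the trace of $Y_A$ with respect to $\mathcal K_t(\mu_A)$.

We compare them with two numbers that do not depend on $y$:

$$M_A=\min_{Y\subseteq I_t}\operatorname{in}_u(A,Y),\qquad N_A=\min\{\operatorname{out}_u(X):X\subseteq V-I_t,\ X\cap B_t=A\}.$$

Clearly $\mu_A\le M_A$. Call $y$ *viable* at $t$ if $y(\delta(Z))\ge f(Z)$ for all $Z\subseteq I_t$ and $\gamma_A\le N_A$ for all $A$.

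For $s>0$, let $\langle s\rangle$ be the largest integer power of $1-\sigma$ that is at most $s$, and let $\langle0\rangle=0$. Then

$$\langle s\rangle=\langle s'\rangle\quad\text{implies}\quad(1-\sigma)s'\le s.\tag{4}$$

The *signature* of a viable $y$ is the list

$$\bigl(\langle M_A-\mu_A\rangle,\ \langle N_A-\gamma_A\rangle,\ T_A\bigr)_{A\subseteq B_t}.$$

Figure 2 gives the algorithm for Theorem 1.3. It keeps a table of integer vectors on $E_t$ at each node $t$.

> 1. The table of a leaf $e$ consists of the values $\lfloor i\sigma u_e\rfloor$ for $i=0,\dots,1/\sigma$.
> 2. Number the internal nodes $t_1,\dots,t_{m-1}$ so that children precede parents.
> 3. For $j=1,\dots,m-1$, form all vectors $z$ on $E_{t_j}$ that combine one entry from the table of each child. Discard $z$ if $\Phi_{j-1}(z)$ is not viable at $t_j$. For each signature of $\Phi_{j-1}(z)$, store a cheapest such $z$ in the table of $t_j$.
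> 4. In the root table, find a cheapest $z$ for which $y=\Phi_{m-1}(z)$ satisfies $f$.
> 5. Apply Lemma 2.2 to $y$ and $z$, and output the result.

**Fig. 2.** The approximation scheme.

## 3. Correctness

Both algorithms use the following property of traces.

**Lemma 3.1.** *Let $x$ satisfy $f$, and let $T$ be the trace of $S$ with respect to $\mathcal K(\theta)$. Then $f(S-T)\le\theta$. If either $f(S)$ or $f(T)$ exceeds $\theta$, then $f(S)=f(T)$.*

*Proof.* Every cut tree edge $e$ leaving a class $K$ has $f(S_e)\le x(\delta(S_e))\le\theta$. Hence $f(K)\le\theta$ by Theorem 2.1. The set $S-T$ is a disjoint union of classes, so $f(S-T)\le\theta$. The last claim follows from (1). □

**Theorem 3.2.** *Every vector that satisfies $f$ meets the requirements output in Fig. 1. If $z$ meets these requirements, then $z\vee\eta x$ satisfies $f$.*

*Proof.* By Lemma 3.1, every set $S$ occurring in $R(i,T)$ has $f(S)=f(T)$. This proves the first claim.

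For the second, we need only consider sets $S$ with $f(S)>\eta x(\delta(S))$. Theorem 2.1 gives $0<f(S)\le\theta_p$. Choose $i$ with $\theta_i<f(S)\le\theta_{i+1}$. Then $x(\delta(S))<h\theta_{i+1}/2$, so the trace $T$ of $S$ is in list $i$. By Lemma 3.1, $f(T)=f(S)>\theta_i$. Thus $R(i,T)$ is output, and it gives $z(\delta(S))\ge f(S)$. □

We turn to the dynamic program. The next lemma shows that $\gamma_A$ is a demand on the outside of $E_t$, however the outside vertices are divided.

**Lemma 3.3.** *Let $y\le u$ satisfy $f$. Then $\operatorname{out}_y(X)\ge\gamma_A$ for every $X\subseteq V-I_t$ with $X\cap B_t=A$. In particular, $y$ is viable at $t$.*

*Proof.* Let $Y\subseteq I_t$, and put $Y^+=Y\cup Y_A$ and $Y^-=Y\cap Y_A$. Submodularity of cuts gives

$$\operatorname{in}_y(A,Y^+)+\operatorname{in}_y(A,Y^-)\le\operatorname{in}_y(A,Y)+\mu_A.$$

Each term on the left is at least $\mu_A$, so

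$$\mu_A\le\operatorname{in}_y(A,Y^\pm)\le\operatorname{in}_y(A,Y).\tag{5}$$

Apply (1) to both inclusions in $X\cup Y^-\subseteq X\cup Y_A\subseteq X\cup Y^+$. With (3) and (5), this gives

$$d(Y,Y_A)\le\max\{f(X\cup Y^-),f(X\cup Y_A),f(X\cup Y^+)\}\le\operatorname{in}_y(A,Y)+\operatorname{out}_y(X).$$

Hence $\gamma_A\le\operatorname{out}_y(X)\le\operatorname{out}_u(X)$. Minimizing over $X$ gives $\gamma_A\le N_A$. □

We can now show that partial solutions with equal signatures are interchangeable, at the price of one application of $\Phi$.

**Lemma 3.4.** *Let $0\le y,y'\le u$ be vectors on $E$ that agree outside $E_t$, are viable at $t$, and have the same signature there. If $y$ satisfies $f$, then so does $\bar y=\Phi(y')$.*

*Proof.* Consider a set $X\cup Y$ with $X\subseteq V-I_t$ and $Y\subseteq I_t$, and let $A=X\cap B_t$. Primes denote the objects defined from $y'$.

Since $\bar y\ge y'$, we have

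$$\operatorname{in}_{\bar y}(A,Y)\ge\operatorname{in}_{y'}(A,Y)\ge\mu'_A,\qquad\operatorname{out}_{\bar y}(X)\ge\operatorname{out}_y(X).\tag{6}$$

Equality of the first signature entries and (4) give

$$\operatorname{in}_{\bar y}(A,Y)\ge(1-\sigma)\mu'_A+\sigma M_A=M_A-(1-\sigma)(M_A-\mu'_A)\ge\mu_A.\tag{7}$$

Lemma 3.3 gives $\operatorname{out}_{y'}(X)=\operatorname{out}_y(X)\ge\gamma_A$. Equality of the second entries and (4) then give

$$\operatorname{out}_{\bar y}(X)\ge(1-\sigma)\gamma_A+\sigma N_A=N_A-(1-\sigma)(N_A-\gamma_A)\ge\gamma'_A.\tag{8}$$

The sets $Y_A$ and $Y'_A$ both contain $T_A=T'_A$. Lemma 3.1, applied in $G_t$, shows that $d(Y_A,T_A)\le\mu_A$ and $d(Y'_A,T_A)\le\mu'_A$. Apply (2) along the sequence $X\cup Y_A$, $X\cup T_A$, $X\cup Y'_A$, $X\cup Y$:

$$\begin{aligned}f(X\cup Y)&\le\max\{f(X\cup Y_A),\ \mu_A,\ \mu'_A,\ d(Y,Y'_A)\}\\&\le\max\{\mu_A+\operatorname{out}_y(X),\ \mu'_A,\ \operatorname{in}_{y'}(A,Y)+\gamma'_A\}.\end{aligned}$$

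By (6)–(8), each of the last three terms is at most $\operatorname{in}_{\bar y}(A,Y)+\operatorname{out}_{\bar y}(X)=\bar y(\delta(X\cup Y))$. □

**Theorem 3.5.** *Let $z^0$ be a feasible solution of (IP) whose coordinates lie in the leaf tables. Then the root table contains a vector $z$ such that $cz\le cz^0$ and $\Phi_{m-1}(z)$ satisfies $f$.*

*Proof.* Call a node *open* if its table has been built but no table has been built for a parent of it. At all times the sets $E_t$ of the open nodes partition $E$. We show that after iteration $j$ there is a vector $z^j$ on $E$ such that

- $cz^j\le cz^0$,
- $\Phi_j(z^j)$ satisfies $f$, and
- for each open node $t$, the restriction of $z^j$ to $E_t$ is in the table of $t$.

This holds for $j=0$. Consider iteration $j\ge1$, and let $t=t_j$. Both children of $t$ are open when it starts, so the restriction of $z^{j-1}$ to $E_t$ is among the vectors formed. By Lemma 3.3 it is not discarded. The table of $t$ therefore receives a vector of no greater cost that gives the same signature.

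Obtain $z^j$ from $z^{j-1}$ by substituting this vector on $E_t$. The restrictions to the other open nodes do not change. Lemma 3.4, with $y=\Phi_{j-1}(z^{j-1})$ and $y'=\Phi_{j-1}(z^j)$, shows that $\Phi_j(z^j)$ satisfies $f$. After iteration $m-1$ the root is open, and the theorem follows. □

## 4. Proof of the performance guarantees

We begin with Theorem 1.1. Part (a) is in Theorem 3.2. For part (b), the vector $y=z\vee\eta x\le u$ satisfies $f$, and $y-z\le\eta x$. Lemma 2.2 extends $z$ at additional cost at most $2\eta\,cx=4Z_{LP}/h\le\varepsilon Z_{LP}$.

For Theorem 1.3, let $z^*$ be an optimal solution. For each edge $e$, take the least $i\ge0$ with $i\sigma u_e\ge z^*_e$, and set $z^0_e=\lfloor i\sigma u_e\rfloor$. Since $z^*$ is integral, $z^*\le z^0\le z^*+\sigma u$. Also $z^0\le u$. Thus $z^0$ is feasible, and $cz^0\le Z_{IP}+\sigma mC$.

By Theorem 3.5, step 4 of Fig. 2 finds a vector $z$ with $cz\le cz^0$. Each application of $\Phi$ adds at most $\sigma u$, so

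$$\Phi_{m-1}(z)-z\le\eta x+m\sigma u.$$

By Lemma 2.2, the output is feasible and costs at most

$$Z_{IP}+\sigma mC+2\eta C+2\sigma m^2C\ \le\ Z_{IP}+\frac{7C}{h}\ \le\ (1+\varepsilon)Z_{IP}.$$

The last step uses $C\le2Z_{IP}$.

## 5. Implementation

### 5.1. Counting traces

The cut-counting theorem of [7] bounds the number of ways in which small cuts can meet a set of edges with highly connected ends. We need a version that also records the side of each vertex in a split class. The same method proves it.

We use a theorem of Lovász [16]. Let $v$ be a vertex of a multigraph whose degrees are all even. Then the edges at $v$ can be paired so that replacing each pair $av,vb$ by $ab$, and deleting $v$, preserves the edge-connectivity between every two other vertices.

**Lemma 5.1.** *Consider a graph with $q\ge2$ vertices and nonnegative rational capacities. Let $\mathcal K$ be a partition such that every set splitting a class has capacity at least $\rho>0$. For each integer $h\ge1$, the sets of capacity at most $h\rho/2$ have at most $2q^h$ distinct traces.*

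*Proof.* If $q<h$, there are only $2^q\le q^h$ sets. Otherwise scale the capacities to even integers, scale $\rho$ with them, and regard the graph as a multigraph. We prove the bound $2^h\binom qh\le2q^h$ for all multigraphs with even degrees, by induction on $q\ge h$. Loops are deleted when they arise. The case $q=h$ is trivial, so let $q>h$.

Suppose some class is a single vertex $v$. Split off the edges at $v$ by Lovász's theorem, and drop this class. The hypothesis still holds. For any $S$, the new capacity of $S-\{v\}$ is at most the old capacity of $S$, and the two sets have the same trace. Induction applies.

Otherwise every vertex has degree at least $\rho$, so there are at least $q\rho/2$ edges. Let $\tau$ be the number of traces. Choose one set of capacity at most $h\rho/2$ for each trace. Each chosen set cuts at most a fraction $h/q$ of the edges. Hence some edge $e$ is left uncut by at least $(1-h/q)\tau$ chosen sets.

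Contract $e$ and merge the classes $K,K'$ of its ends, which may coincide. A set that does not cut $e$ and splits $K\cup K'$ must split $K$ or $K'$, so the hypothesis is preserved. The new trace of a set $S$ not cutting $e$ determines its old trace. Indeed, if $S$ splits $K\cup K'$, the new trace shows $S\cap(K\cup K')$. If it does not, then it splits neither $K$ nor $K'$. Therefore

$$\Bigl(1-\frac hq\Bigr)\tau\le2^h\binom{q-1}h,$$

which gives $\tau\le2^h\binom qh$. □

### 5.2. Listing traces

In Fig. 1, every set splitting a class of $\mathcal K(\theta_i)$ has capacity at least $\theta_{i+1}$. Thus each of the $p<n$ lists has at most $2n^h$ members.

We produce a list by extending prefixes, as Vazirani and Yannakakis [18] do for cuts. Order the vertices $v_1,\dots,v_n$ so that each class is consecutive. For $j=1,\dots,n$, we compute the intersections of the desired traces with $\{v_1,\dots,v_j\}$. Each intersection for $j-1$ gives two candidates for $j$, so it suffices to test a candidate $P$.

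Let $K$ be the class of $v_j$. We look for a set $S$ whose trace has prefix $P$. An earlier class $K'$ is handled as follows.

- If $K'\subseteq P$, reject $P$.
- If $K'\cap P=\emptyset$, shrink $K'$ to a vertex.
- Otherwise require $S\cap K'=P\cap K'$.

For $K$ itself we try two possibilities. If $K$ is not split, we need $K\cap P=\emptyset$, and we shrink $K$. If $K$ is split, we require $S$ to agree with $P$ on $K\cap\{v_1,\dots,v_j\}$, and we try every consistent choice of one vertex of $K$ inside $S$ and one outside. In each of these $O(n^2)$ cases, a minimum cut computation gives the least capacity of such a set $S$. We accept $P$ if some case gives capacity at most $h\theta_{i+1}/2$.

The total time is $n^hL^{O(1)}$. This completes the proof of Theorem 1.1.

### 5.3. Computing signatures

The objects $\mu_A,Y_A,M_A,N_A$ come from minimum cuts, and $T_A$ comes from a cut tree of $G_t$. Theorem 2.1, applied to $y$ in $G_t$, tests whether

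$$y(\delta(Z))\ge f(Z)\quad\text{for all }Z\subseteq I_t.\tag{9}$$

If the test fails, $y$ is not viable. It remains to compute $\gamma_A$.

**Lemma 5.2.** *If (9) holds, then $\gamma_A$ can be computed from two cut trees and $O(n)$ oracle calls.*

*Proof.* Inequality (5) holds for every $y\ge0$. It shows that in the definition of $\gamma_A$ we may restrict $Y$ to supersets and subsets of $Y_A$. Hence $\gamma_A$ is the larger of the two numbers

$$\max\Bigl\{0,\ \max_{Z\subseteq J}\bigl[f(Z)-\operatorname{in}_y(A,Y_A\mathbin\triangle Z)\bigr]\Bigr\},\qquad J\in\{I_t-Y_A,\ Y_A\}.\tag{10}$$

From the edges $E_t$ with capacities $y$, form a graph on $J\cup\{a,b\}$.

- If $J=I_t-Y_A$, shrink $A\cup Y_A$ to $a$ and $B_t-A$ to $b$.
- If $J=Y_A$, shrink $(B_t-A)\cup(I_t-Y_A)$ to $a$ and $A$ to $b$.

In both cases a set $Z\subseteq J$ has capacity $y(\delta(Z))$, and $Z\cup\{a\}$ has capacity $\operatorname{in}_y(A,Y_A\mathbin\triangle Z)$.

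Define a set function $f_J$ on this graph by evaluating $f$ with $b$ standing for $V-J$ and $a$ standing for the empty set. This substitution preserves complements and disjoint unions, so $f_J$ is proper. Moreover $f_J(Z)=f_J(Z\cup\{a\})=f(Z)$.

By symmetry, the largest violation of $f_J$ is attained by a set avoiding $b$. By (9), the sets that also avoid $a$ have largest violation 0. So the largest violation equals (10), and Theorem 2.1 computes it. □

### 5.4. The number of signatures

The free capacity $\eta x$ enters the running time through the next lemma.

**Lemma 5.3.** *Fix $t$ and $A\subseteq B_t$. As $y$ ranges over all vectors with $\eta x\le y\le u$, the set $T_A$ takes at most $2(n+2)^{h+3}$ values.*

*Proof.* The partition $\mathcal K_t(\theta)$ only becomes finer as $\theta$ grows, so it takes at most $n+1$ values. Fix one of them, $\mathcal K$, and consider the vectors $y$ with $\mathcal K_t(\mu_A)=\mathcal K$. If all classes are singletons, then $T_A=\emptyset$.

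Otherwise let $\rho$ be the least $x$-capacity in $G_t$ of a set splitting a class of $\mathcal K$. This number depends only on $\mathcal K$, and $\rho>\mu_A$. Since $y\ge\eta x$,

$$\operatorname{in}_x(A,Y_A)\le\mu_A/\eta<h\rho/2.$$

Take the edges $E_t$ with capacities $x$. Shrink $A$ to $a$ and $B_t-A$ to $b$, and add an edge $ab$ of capacity $\rho$. In $\mathcal K$, replace the vertex $o$ by the two vertices $a,b$, keeping both in its class.

A set that splits a class of this new partition either separates $a$ from $b$, or corresponds to a set of equal capacity that splits a class in $G_t$. Either way its capacity is at least $\rho$. The set $Y_A\cup\{a\}$ has capacity at most $(h+2)\rho/2$, and its trace is $T_A\cup\{a\}$. By Lemma 5.1 there are at most $2(n+2)^{h+2}$ such traces. Summing over $\mathcal K$ proves the lemma. □

Every coordinate of a vector $\Phi_j(z)$ in Fig. 2 is a multiple of $1/D$, where $D=h(hm^2)^m$. The numbers $M_A-\mu_A$ and $N_A-\gamma_A$ of a viable vector are therefore multiples of $1/D$ in $[0,u(E)]$. After rounding, each takes

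$$O\bigl(\sigma^{-1}\log(2+D\,u(E))\bigr)=(hL)^{O(1)}$$

values. There are at most $2^{w+1}$ sets $A$, so each table has at most

$$\bigl((hL)^{O(1)}(n+2)^{h+3}\bigr)^{2^{w+1}}=L^{O(2^w/\varepsilon)}$$

entries. An iteration examines all pairs of entries from two tables and spends $2^w(hL)^{O(1)}$ time on each pair. Step 4 uses Theorem 2.1. This completes the proof of Theorem 1.3.

### 5.5. Exact augmentation

To prove Theorem 1.4, let $\chi$ be the incidence vector of $E_0$. Run steps 1–4 of Fig. 2 with

$$x=\alpha\chi,\qquad h=2\alpha,\qquad\eta=1/\alpha,\qquad\sigma=0,\qquad\langle s\rangle=s.$$

Leave $u$ unchanged, and let every leaf table be $\{0,1\}$.

The proofs of Theorem 3.5 and Lemma 5.3 use only two properties of $x$: it satisfies $f$, and $\eta x\le u$. Both hold here, and so does (4). Now $\Phi_j(z)=z\vee\chi$ is integral and has the same cost as $z$. Theorem 3.5, with $z^0$ optimal, shows that the vector $y$ in step 4 is an optimal solution. The numbers in a signature are integers between 0 and $m$, so Lemma 5.3 bounds the time by $L^{O(\alpha2^w)}$.

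## 6. A lower bound

*Proof of Theorem 1.2.* Let $k=\lceil1/\varepsilon\rceil\ge2$ and $n=kq$. Let $G$ be the complete graph, with $c\equiv u\equiv1$. Since $(1+\varepsilon)(1-1/k)<1$, we have $(1+\varepsilon)(n-q)<n-1$ for all large $q$.

For a partition $\mathcal P$ of $V$, let $f_{\mathcal P}(S)$ be 0 if $S$ is a union of blocks and 1 otherwise. This function is proper. Write $f_0$ for the function of the partition with one block. Every solution for $f_0$ is connected and costs at least $n-1$.

Now choose $\mathcal P$ uniformly among the partitions into $q$ blocks of size $k$. Spanning trees of the blocks give a solution for $f_{\mathcal P}$ of cost $n-q$. A fixed set $S$ can have $f_{\mathcal P}(S)\ne f_0(S)$ only if $|S|=kj$ with $0<j<q$. In that case the probability is

$$\binom qj\Big/\binom{kq}{kj}\ \le\ \binom qj^{1-k}\ \le\ q^{1-k}.$$

Suppose an algorithm makes at most $Q$ calls. Run it on $f_0$ and on $f_{\mathcal P}$ with the same random bits. The first run returns cost at least $n-1$ with probability at least $2/3$. The second returns cost less than $n-1$ with probability at least $2/3$. So the runs differ with probability at least $1/3$.

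They can differ only if the first run queries a set on which the two functions disagree. That run is independent of $\mathcal P$, so this has probability at most $Qq^{1-k}$. Hence $Q\ge(n/k)^{k-1}/3$. □

The same argument shows that exponential dependence on $1/\varepsilon$ is unavoidable in Theorem 1.3, even at treewidth two. Take $K_{2,n-2}$ with unit costs. Let $\mathcal P$ be a uniformly random bipartition that separates the two vertices on the side of size two. Two stars give a solution of cost $n-2$, and a fixed query distinguishes $f_{\mathcal P}$ from $f_0$ with probability at most $2^{2-n}$. Thus $\varepsilon=1/n$ requires at least $2^{n-2}/3$ calls.

## 7. Concluding remarks

Theorem 1.1 does not improve the polynomial-time factor 2 in general graphs, because the explicit program must still be solved. It does show that no fixed factor above 1 can be ruled out by counting oracle calls alone.

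Two quantitative questions remain. The exponent of $n$ in the number of oracle calls lies between about $1/\varepsilon$ and $4/\varepsilon$, and we do not know the right constant. We also do not know whether $1/\varepsilon$ can be removed from the exponent of $L$ in Theorem 1.3, as Feldmann and Lampis [6] did for Steiner forest.

## References

[1] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, Breaking a long-standing barrier: 2−ε approximation for Steiner forest, FOCS 2025.

[2] M. Bateni, M. Hajiaghayi, D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, Journal of the ACM 58 (2011); arXiv:0911.5143.

[3] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM Journal on Computing 25 (1996).

[4] D. Chakrabarty, C. Chekuri, S. Khanna, N. Korula, Approximability of capacitated network design, arXiv:1009.5734.

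[5] P. Chalermsook, S. Das, B. Laekhanukit, Y. Kook, Y.P. Liu, R. Peng, M. Sellke, D. Vaz, Vertex sparsification for edge connectivity, SODA 2021; arXiv:2007.07862.

[6] A.E. Feldmann, M. Lampis, Parameterized algorithms for Steiner forest in bounded width graphs, arXiv:2402.09835.

[7] W.S. Fung, R. Hariharan, N.J.A. Harvey, D. Panigrahi, A general framework for graph sparsification, STOC 2011. See also Fung and Harvey, arXiv:1005.0265, Theorem 1.6.

[8] H.N. Gabow, M.X. Goemans, D.P. Williamson, An efficient approximation algorithm for the survivable network design problem, Mathematical Programming 82 (1998) 13–40.

[9] M.X. Goemans, A.V. Goldberg, S. Plotkin, D.B. Shmoys, É. Tardos, D.P. Williamson, Improved approximation algorithms for network design problems, SODA 1994.

[10] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of SIAM 9 (1961).

[11] A. Gupta, V. Traub, Steiner forest: a simplified better-than-2 approximation, 2026.

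[12] T. Hagerup, J. Katajainen, N. Nishimura, P. Ragde, Characterizing multiterminal flow networks and computing flows in networks of small treewidth, Journal of Computer and System Sciences 57 (1998).

[13] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, Journal of the ACM 22 (1975).

[14] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001).

[15] D.R. Karger, C. Stein, A new approach to the minimum cut problem, Journal of the ACM 43 (1996).

[16] L. Lovász, On some connectivity properties of Eulerian graphs, Acta Mathematica Academiae Scientiarum Hungaricae 28 (1976).

[17] N. Robertson, P.D. Seymour, Graph minors. X. Obstructions to tree-decomposition, Journal of Combinatorial Theory B 52 (1991).

[18] V.V. Vazirani, M. Yannakakis, Suboptimal cuts: their enumeration, weight and number, ICALP 1992.

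[19] D.P. Williamson, M.X. Goemans, M. Mihail, V.V. Vazirani, A primal-dual approximation algorithm for generalized Steiner network problems, Combinatorica 15 (1995).
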